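# Forward Alignment with Whitened Shortcuts Learns Deep Input-Gated Networks from Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward Alignment, proposed by Woo et al. [1], replaces the presynaptic activation in the backpropagation update by a fixed function of the input. We study it in networks whose layers are linear in the hidden activation, are gated by fixed functions of the input, and each receive their own whitened input signal through a shortcut of full width. We prove that the averaged dynamics learn every target network of the same architecture, at any depth and from every initialization, with all layers trained at once. The same holds with tied weights when the inputs are i.i.d. and the target is mean-square stable, with a bound independent of the sequence length. For scalar outputs and bounded inputs, a stochastic version that cuts off large backward signals has polynomial sample complexity in clipped squared error. On the same architecture, backpropagation can fail with high probability, and kernel methods can need exponentially many samples. Gates that depend on hidden activations, as in ordinary ReLU networks, are not covered.

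## A Forward Alignment in input-gated networks

The network studied here reads an input $x=(x_1,\dots,x_{L+1})$ one piece per layer:

$$h_1=u_1,\qquad h_l=G_lW_lh_{l-1}+u_l\quad(2\le l\le L),\qquad y=G_{L+1}W_{L+1}h_L. \tag{1}$$

The weights $W_l\in\mathbb R^{m_l\times n}$ are trained. The *shortcut signal* $u_l\in\mathbb R^n$ and the *gate* matrix $G_l$ are fixed functions of $x_l$, and the gates are bounded. For example, $G_l=\psi(x_l)^T\otimes I_n$ makes $G_lW_l$ an arbitrary matrix whose entries are linear in the features $\psi(x_l)$. The output is then a polynomial in these features whose degree grows with the depth. We call the network *recurrent* if $W_2=\dots=W_L$ is one tied matrix, and *feedforward* if the layers have separate weights.

Let $\mathcal F_l$ be the $\sigma$-field generated by $x_{l+1},\dots,x_{L+1}$. Throughout, we assume that the shortcut signals are white:

$$\mathbb E[u_l\mid\mathcal F_l]=0,\qquad \mathbb E[u_lu_l^T\mid\mathcal F_l]=I. \tag{2}$$

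This holds when the pieces $x_l$ are independent and each $u_l$ is whitened. It also holds when the $u_l$ are independent white vectors and the gates are independent of them, whatever the dependence among the gates.

Write $A_l=G_lW_l$ and $J_l=A_{L+1}\cdots A_{l+1}$, with $J_{L+1}=I$. For a label $\hat y$ with finite second moment, let $e=\hat y-y$. Backpropagation (BP) changes $W_l$ by $\eta\,G_l^TJ_l^Te\,h_{l-1}^T$, where $\eta$ is the learning rate. Forward Alignment with the approximate activation $\tilde h_l=u_l$ uses instead

$$\Delta W_l=\eta\,U_l,\qquad U_l=G_l^TJ_l^Te\,u_{l-1}^T. \tag{3}$$

A tied matrix receives the sum of the changes of its layers.

Woo et al. analyze Forward Alignment for a two-layer linear network with balanced initial weights [1, Appendix A]. They also split the BP update into a shortcut term and a branch term, and explain the benefit of shortcuts by the resemblance of the shortcut term to the whole update [1, Appendix E]. Rule (3) keeps only the shortcut term. We show that in network (1) this gives a guarantee that BP does not have: the rule learns deep nonlinear targets from any starting point, without overparameterization.

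### A.1 Proof that the loss converges to zero for every target network

A *target network* is a copy of (1) with weights $T_l$. We mark its quantities by a star, so that $A_l^*=G_lT_l$. The loss is $\mathcal E=\mathbb E|y-y^*|^2$. Averaging (3) over the data and letting $\eta\to0$ gives

$$\dot W_l=\mathbb E\,U_l. \tag{4}$$

A *certificate* for the target is a list of deterministic symmetric matrices such that, almost surely,

$$P_1\succeq I,\qquad P_l\succeq I+\mathbb E[A_l^*P_{l-1}A_l^{*T}\mid\mathcal F_l]\quad(2\le l\le L). \tag{5}$$

In particular, $P_l\succeq I$ for all $l$. For a recurrent network, we require a recurrent target and $P_1=\dots=P_L$. The learning rule does not use the certificate.

- **Every feedforward target has a certificate.** Since the gates are bounded, large multiples of $I$ can be chosen in turn. For independent pieces we can take the covariances $P_l=\mathbb E[h_l^*h_l^{*T}]$, which satisfy (5) with equality.
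- **Every stable recurrent target has one.** Let the pieces be i.i.d., with the same gate and shortcut functions in all hidden layers. The covariances then increase with $l$. The target is *mean-square stable* if they stay bounded as $l\to\infty$. Their limit satisfies $P=I+\mathbb E[A^*PA^{*T}]$ and is a certificate for every $L$.

We write $\langle X,Y\rangle_P=\operatorname{tr}(XPY^T)$ and $|X|_P^2=\langle X,X\rangle_P$, and omit $P$ when it is $I$. The operator norm is $\|\cdot\|$. Define

$$V=\sum_{l=2}^{L+1}|W_l-T_l|^2_{P_{l-1}},\qquad \kappa=\max_l\|P_l\|, \tag{6}$$

where a tied matrix is counted once. With the covariance certificate, $V$ is the mean squared error that the weights make on the hidden activations of the target. The learner never observes these activations.

**Theorem 1.** *Assume (2), and fix a target network with a certificate. For all initial weights, the solution of (4) exists for all $t\ge0$ and has the following properties.*

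*(a) If $\mathbb E[\hat y\mid x]=y^*$, then*

$$\int_0^\infty\mathcal E(t)\,dt\le V(0)\qquad\text{and}\qquad\lim_{t\to\infty}\mathcal E(t)=0.$$

*In a feedforward network, the weights also converge.*

*(b) For arbitrary labels, with $\xi=\mathbb E[\hat y\mid x]-y^*$,*

$$\frac1t\int_0^t\mathcal E(s)\,ds\le\frac{V(0)}t+\kappa\,\mathbb E|\xi|^2.$$

For a stable recurrent target, neither $V(0)$ nor $\kappa$ depends on $L$. The initial network may be unstable.

As in Lillicrap et al. [2] and Woo et al. [1], we combine a Lyapunov function with Barbalat's lemma. Weighting the parameter error by a matrix that depends on the unknown target is an idea from adaptive identification [3], which we discuss in Section D.3.

**Lemma 1 (Barbalat).** *An integrable function on $[0,\infty)$ with bounded derivative tends to zero.*

**Lemma 2.** *If $X_l$ and $Y_l$ are bounded $\mathcal F_l$-measurable matrices, then*

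$$\mathbb E\Big[\Big(\sum_jX_ju_j\Big)u_l^T\Bigm|\mathcal F_l\Big]=X_l,\qquad \mathbb E\Big[\Big(\sum_lX_lu_l\Big)^T\Big(\sum_lY_lu_l\Big)\Big]=\sum_l\mathbb E\langle X_l,Y_l\rangle.$$

*Proof.* For $j>l$, the vector $X_ju_j$ is $\mathcal F_l$-measurable and $u_l$ has conditional mean zero. For $j<l$, both $X_j$ and $u_l$ are $\mathcal F_j$-measurable, so conditioning first on $\mathcal F_j\supseteq\mathcal F_l$ gives zero. The term $j=l$ gives $X_l$ by (2). The second identity follows from the first. □

Unrolling (1) gives $y=\sum_{l=1}^LJ_lu_l$, and $J_l$ is $\mathcal F_l$-measurable. Put $D_l=J_l-J_l^*$ and $R_l=J_l(A_l-A_l^*)$. Then $R_l$ is $\mathcal F_{l-1}$-measurable, and

$$\mathcal E=\sum_{l=1}^L\mathbb E|D_l|^2,\qquad D_{l-1}=R_l+D_lA_l^*,\qquad D_{L+1}=0. \tag{7}$$

Section A.2 will stop the backward pass early, so we allow for this now. Let $\chi_2\le\dots\le\chi_{L+1}=1$ be indicator variables, with $\chi_l$ being $\mathcal F_l$-measurable. Define

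$$\bar y=\sum_{l=1}^L\chi_{l+1}J_lu_l,\qquad z=\sum_{l=2}^{L+1}\chi_lR_lP_{l-1}u_{l-1},\qquad Q=\sum_{l=1}^L\mathbb E\big[\chi_{l+1}|D_l|^2\big],$$

$$\bar U_l=\chi_l\,G_l^TJ_l^T(\hat y-\bar y)\,u_{l-1}^T. \tag{8}$$

When all $\chi_l$ equal one, we have $\bar y=y$, $Q=\mathcal E$ and $\bar U_l=U_l$.

**Lemma 3.** $\sum_{l=2}^{L+1}\langle W_l-T_l,\bar U_l\rangle_{P_{l-1}}=(\hat y-\bar y)^Tz$.

*Proof.* By cyclicity of the trace, the $l$-th term is $\chi_l(\hat y-\bar y)^TJ_lG_l(W_l-T_l)P_{l-1}u_{l-1}$. Moreover, $J_lG_l(W_l-T_l)=R_l$. □

**Lemma 4.** *For all weights,*

$$2\,\mathbb E[(\bar y-y^*)^Tz]\ \ge\ Q+\sum_{l=2}^{L+1}\mathbb E\big[\chi_l|R_l|^2_{P_{l-1}}\big].$$

*Proof.* By Lemma 2 and $\chi_l^2=\chi_l$, the left side equals $2\sum_l\mathbb E[\chi_l\langle D_{l-1},R_l\rangle_{P_{l-1}}]$. Since $D_{l-1}-R_l=D_lA_l^*$,

$$2\langle D_{l-1},R_l\rangle_{P_{l-1}}=|R_l|^2_{P_{l-1}}+|D_{l-1}|^2_{P_{l-1}}-|D_lA_l^*|^2_{P_{l-1}}. \tag{9}$$

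The last term vanishes for $l=L+1$. For $2\le l\le L$, both $\chi_l$ and $D_l$ are $\mathcal F_l$-measurable. Using (5), and then $\chi_l\le\chi_{l+1}$ with $P_l\succeq I$, we get

$$\mathbb E\big[\chi_l|D_lA_l^*|^2_{P_{l-1}}\big]\le\mathbb E\big[\chi_l|D_l|^2_{P_l-I}\big]\le\mathbb E\big[\chi_{l+1}\big(|D_l|^2_{P_l}-|D_l|^2\big)\big].$$

Multiply (9) by $\chi_l$, take expectations, and sum over $l$. The terms $\mathbb E[\chi_{l+1}|D_l|^2_{P_l}]$ cancel for $2\le l\le L$. Apart from the $R_l$ terms, the sum is therefore at least

$$\mathbb E\big[\chi_2|D_1|^2_{P_1}\big]+\sum_{l=2}^L\mathbb E\big[\chi_{l+1}|D_l|^2\big]\ge Q.\qquad\square$$

*Proof of Theorem 1.* Take all $\chi_l=1$. Since $z$ is a function of $x$, Lemma 3 gives, for tied or separate weights,

$$\dot V=2\,\mathbb E[\xi^Tz]-2\,\mathbb E[(y-y^*)^Tz].$$

By Lemma 2, $\mathbb E|z|^2=\sum_l\mathbb E|R_lP_{l-1}|^2\le\kappa\sum_l\mathbb E|R_l|^2_{P_{l-1}}$. Combining this with $2\xi^Tz\le\kappa|\xi|^2+|z|^2/\kappa$ and Lemma 4 yields

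$$\dot V\le-\mathcal E+\kappa\,\mathbb E|\xi|^2. \tag{10}$$

The right side of (4) is a polynomial in the weights, and $V$ dominates their squared distance from the target. Thus (10) excludes blow-up in finite time. Integrating it proves (b).

If $\xi=0$, then $V$ is nonincreasing and $\int_0^\infty\mathcal E\le V(0)$. The weights are bounded, so the polynomial $\dot{\mathcal E}$ is bounded. Lemma 1 gives $\mathcal E\to0$.

Finally, let $T'$ be a limit point of the weights of a feedforward network. It has zero loss, so it is itself a target network for the same labels, with its own certificate. The corresponding function $V'$ is nonincreasing and tends to zero along a subsequence. Hence the weights converge to $T'$. □

### A.2 Learning from polynomially many samples

The backward signals of a deep network can be exponentially large, so Theorem 1 alone does not give an efficient algorithm. Lemma 4 lets us stop the backward pass when this happens. For a scalar output and a threshold $\rho\ge1$, set

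$$\chi_l=\mathbf 1\{|J_j|\le\rho\text{ for all }j\ge l\}.$$

Each step draws one fresh sample and applies $\Delta W_l=\eta\bar U_l$ from (8).

**Theorem 2.** *Assume (2), and fix a scalar-output target with a certificate. Suppose that $\mathbb E[\hat y\mid x]=y^*$, $\mathbb E\hat y^2\le1$, and $\|G_l\|\,|u_{l-1}|\le K$ almost surely. Start from any weights, and let $V_0$ be their value of $V$. For $0<\varepsilon\le1$, choose*

$$\rho^2=\frac8\varepsilon,\qquad 0<\eta\le\frac{\varepsilon^2}{384\,\kappa L^2K^2},\qquad N\ge\frac{8V_0}{\eta\varepsilon}.$$

*Then the outputs $y^{(i)}$ of network (1) after $i$ steps satisfy, on a fresh input,*

$$\frac1N\sum_{i=0}^{N-1}\mathbb E\min\{1,(y^{(i)}-y^*)^2\}\le\varepsilon.$$

*If $\sum_{l=1}^L|J_l^*|^2\le1$ almost surely, the same bound holds for the unclipped errors $\mathbb E(\bar y^{(i)}-y^*)^2$.*

With the largest allowed $\eta$, the number of samples is $O(\kappa L^2K^2V_0/\varepsilon^3)$.

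*Proof.* Fix the current weights. By Lemma 2 and $\mathbb E\,y^{*2}\le1$,

$$\mathbb E\bar y^2=\sum_{l=1}^L\mathbb E\big[\chi_{l+1}|J_l|^2\big]\le2Q+2. \tag{11}$$

Hence $\mathbb E(\hat y-\bar y)^2\le4Q+6$. Each of the $L$ matrices $\bar U_l$ has norm at most $\rho K|\hat y-\bar y|$. We expand the quadratic function $V$ and apply Lemmas 3 and 4. Its value $V^+$ after one step satisfies

$$\mathbb EV^+\le V-\eta Q+\eta^2\kappa L^2\rho^2K^2(4Q+6)\le V-\frac\eta2Q+\frac{\eta\varepsilon}8,$$

because $\eta\kappa L^2\rho^2K^2\le\varepsilon/48$. Summing over the steps shows that the average of $\mathbb EQ$ is at most $2V_0/(\eta N)+\varepsilon/4\le\varepsilon/2$.

If $\chi_2=0$, the largest $l$ with $|J_l|>\rho$ has $\chi_{l+1}=1$. Markov's inequality and (11) give

$$\Pr(\chi_2=0)\le(2Q+2)/\rho^2=\varepsilon(Q+1)/4.$$

If $\chi_2=1$, then $y-y^*$ equals $\sum_l\chi_{l+1}D_lu_l$, a variable with second moment $Q$. The clipped error is therefore at most $Q+\Pr(\chi_2=0)\le5Q/4+\varepsilon/4$. Its average is below $\varepsilon$.

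For the last claim, Lemma 2 gives

$$\mathbb E(\bar y-y^*)^2=Q+\sum_{l=1}^L\mathbb E\big[(1-\chi_{l+1})|J_l^*|^2\big]\le Q+\Pr(\chi_2=0).\qquad\square$$

## B Shared activations and asymmetric feedback

The full algorithm of [1] shares one activation among several layers and sends errors through separate feedback weights. We treat these two features separately. Our shared vector remains the shortcut signal, whereas [1] shares a hidden activation.

### B.1 Effect of block size

Insert $k-1$ residual layers before each $W_l$ in a feedforward network, so that

$$A_l=G_lW_lN_{k-1}\cdots N_1,\qquad N_j=I+G_{l,j}W_{l,j}.$$

The new gates are bounded functions of $x_l$. Each of the $k$ layers is updated by its own backpropagated error times the same vector $u_{l-1}^T$. The target still has the form (1).

**Corollary 1.** *For every block size $k$, the bounds of Theorem 1 and the limit $\mathcal E\to0$ in part (a) remain valid, once the terms $|W_{l,j}|^2_{P_{l-1}}$ are added to $V$.*

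*Proof.* Block $l$ contributes $e^TJ_lX_lP_{l-1}u_{l-1}$ to the sum in Lemma 3, where

$$X_l=G_l(W_l-T_l)+G_lW_l\sum_{j=1}^{k-1}N_{k-1}\cdots N_{j+1}(N_j-I).$$

The sum telescopes to $N_{k-1}\cdots N_1-I$, so $X_l=A_l-A_l^*$. Thus Lemma 3 still holds. Equation (7), Lemma 4 and the derivation of (10) use only that $A_l$ is a bounded function of $x_l$. □

### B.2 Weight decay in place of weight transport

Return to network (1). Give the backward pass its own weights $B_l$, and put $\tilde J_l=G_{L+1}B_{L+1}\cdots G_{l+1}B_{l+1}$. Following Kolen and Pollack [4] and Woo et al. [1], both paths receive the same change and the same decay:

$$\dot W_l=\mathbb E\tilde U_l-\lambda W_l,\qquad\dot B_l=\mathbb E\tilde U_l-\lambda B_l,\qquad\tilde U_l=G_l^T\tilde J_l^Te\,u_{l-1}^T. \tag{12}$$

**Theorem 3.** *Let the network be feedforward, and assume (2), $\mathbb E[\hat y\mid x]=y^*$ and $\lambda>0$. From all initial values of $W$ and $B$, both converge to one common limit that does not depend on the initialization. At this limit,*

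$$\mathcal E\le\frac\lambda2\sum_l|T_l|^2_{P_{l-1}}.$$

*Proof.* The difference $B_l-W_l$ decays like $e^{-\lambda t}$. By Lemma 2,

$$\dot W_l=\mathbb E\big[(\tilde J_lG_l)^TJ_{l-1}^*\big]-\Big(\mathbb E\big[(\tilde J_lG_l)^TJ_lG_l\big]+\lambda I\Big)W_l.$$

This is a linear equation for $W_l$ whose coefficients depend only on the layers above $l$. We use downward induction from $l=L+1$. If the upper layers converge to limits independent of the initialization, so do these coefficients. In the limit $\tilde J_l=J_l$, so the matrix in parentheses tends to a symmetric matrix that is at least $\lambda I$. Hence $W_l$ converges to the unique equilibrium of the limiting equation.

At the limit, $B=W$ and $\mathbb EU_l=\lambda W_l$. Lemmas 3 and 4 give

$$\mathcal E\le2\lambda\sum_l\langle T_l-W_l,W_l\rangle_{P_{l-1}}.$$

Each inner product is at most $|T_l|^2_{P_{l-1}}/4$. □

## C Role of the shortcuts

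Theorem 1 appears to require that the target have the same shortcuts as the learner. In this section, we show that any shortcuts of full rank suffice.

Let the pieces be independent. Take $G_{L+1}=I$, and take $G_l=\psi(x_l)^T\otimes I_n$ for $l\le L$, where $\psi$ is bounded and $\mathbb E[\psi\psi^T]=I$. Consider a target with state $g_l\in\mathbb R^r$:

$$g_1=S_1u_1,\qquad g_l=M_l(x_l)g_{l-1}+S_lu_l,\qquad y^*=M_{L+1}g_L. \tag{13}$$

Here the entries of $M_l(x_l)$ are linear in $\psi(x_l)$, and $M_{L+1}$ is constant. Neither the $M_l$ nor the $S_l$ are known to the learner.

**Proposition 1.** *Suppose that $S_lS_l^T\succeq\sigma^2I$ with $\sigma>0$, and that $\mathbb E|g_l|^2\le H$, for all $l$. Then (13) is computed by a target network. Its covariance certificate has $\kappa\le1+H/\sigma^2$, and at zero initial weights*

$$V_0\le\mathbb E|y^*|^2+LH/\sigma^2.$$

*If the pieces are i.i.d., the recursion is the same in all layers, and $\mathbb E|g_l|^2$ stays bounded as $l\to\infty$, this target network is recurrent and mean-square stable.*

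*Proof.* Let $S_l^+$ be the pseudoinverse. Choose $T_l$ so that $A_l^*=S_l^+M_l(x_l)S_{l-1}$, and put $T_{L+1}=M_{L+1}S_L$. Since $S_lS_l^+=I$, induction gives $g_l=S_lh_l^*$.

The two summands of $g_l$ are uncorrelated, because $g_{l-1}$ is centered and independent of $x_l$. Using also $\mathbb E[G_l^TG_l]=I$, we obtain

$$|T_l|^2_{P_{l-1}}=\mathbb E|A_l^*h_{l-1}^*|^2=\mathbb E|S_l^+M_lg_{l-1}|^2\le H/\sigma^2\qquad(2\le l\le L).$$

This quantity equals $\operatorname{tr}(P_l-I)$. The readout contributes $\mathbb E|y^*|^2$ to $V_0$. All claims follow. □

Thus, under the assumptions of Theorem 2, shortcuts of inverse polynomial strength already give polynomial sample complexity. We give three examples.

**State-space models with input-dependent transitions.** These are the models (13) themselves. When $r\le n$, the rank condition holds for almost every choice of the $S_l$.

**Linear dynamical systems.** Take a stable controllable system $g_t=Mg_{t-1}+b\,v_t$ of order $r$, started at zero and driven by i.i.d. scalars $v_t$ of mean zero and variance one. Group $r$ consecutive inputs into each $u_l$. This gives (13) with $\psi=1$, transition $M^r$, and the invertible matrix $S=[M^{r-1}b,\dots,b]$. A recurrent network of width $r$, advancing $r$ steps at a time, therefore learns the final output of every such system from every initialization. The rate depends on the conditioning of $S$.

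**Tensor trains.** Let the $x_l$ be uniform on $d$ symbols, and let $\psi$ be the normalized one-hot code. Let $u_l\in\mathbb R^{d-1}$ be the centered and whitened one-hot code, so that every centered function of $x_l$ is linear in $u_l$. A tensor train of rank $r<d$ is a function $M_{L+1}M_L(x_L)\cdots M_1(x_1)$, where $M_1$ is a column.

Let $\mu_l$ be the mean of $M_l\cdots M_1$, with $\mu_0=1$. The centered partial products satisfy (13) with $S_lu_l=(M_l(x_l)-\mathbb EM_l)\mu_{l-1}$. The product $\prod_l\det(S_lS_l^T)$ is a polynomial in the entries of the factors. It is nonzero: with $\beta_l=e_1+[I_r\ 0]u_l$, the choice $M_1=\beta_1$ and $M_l=\beta_le_1^T$ gives $S_l=[I_r\ 0]$. An additive constant in the label does not change (4). Hence Theorem 1 learns almost every tensor train of rank $r<d$, up to its mean. For a particular tensor train, $\sigma$ may be exponentially small.

Some dependence on $\sigma$ should be expected. If $S_l=0$ for $l\ge2$, the class (13) contains exponentially many parities, which cannot be learned with polynomially many statistical queries of inverse polynomial tolerance [5].

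## D Comparisons with other learning algorithms

### D.1 Backpropagation

Let $n=1$. Draw a context $s$ uniformly from $\{1,\dots,q\}$, and draw independent random signs $u_l$. Every piece $x_l$ contains $s$, and every gate is the $s$-th unit row vector. Let all entries of $T_{L+1}$ be $1$ and all entries of $T_L$ be $2$, with the other target weights zero. Then (2) holds, and we take $\hat y=y^*=u_L+2u_{L-1}$.

**Proposition 2.** *Let $L\ge2$. Initialize $W_{L+1}=0$ and all other weights independently from $\mathcal N(0,1)$. With probability at least $1-e^{-q/200}$, the gradient flow of BP has $\mathcal E(t)\ge1/4$ for all $t$. Forward Alignment has $\mathcal E(t)\to0$ from every initialization.*

*Proof.* The loss is an average of $q$ losses with disjoint parameters, and each is nonincreasing under gradient flow. Fix a context, and let $c$ and $w$ be its entries of $W_{L+1}$ and $W_L$. Its loss equals $5$ whenever $c=0$, and is at least $(c-1)^2$ by (7).

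At time zero, $\dot c$ is a positive multiple of $\mathbb E[y^*h_L\mid s]=1+2w$. If $w<-1/2$, then $c$ becomes negative and the loss falls below $5$. After this, $c$ cannot return to zero, so the loss stays above $1$.

These events are independent across contexts, and each has probability greater than $0.3$. By Hoeffding's inequality, at least $q/4$ of them occur with the stated probability. The last claim is Theorem 1. □

### D.2 Kernel methods

Let $L$ be even and $n=1$. Let $x_l=(s_l,u_l)$ consist of independent random signs, with $G_l=(1,s_l)$ and $G_{L+1}=1$. Each set $Z\subseteq\{L/2+1,\dots,L\}$ defines a target network

$$y_Z^*=\frac1{\sqrt L}\sum_{l=1}^Lu_l\prod_{j\in Z,\ j>l}s_j.$$

**Proposition 3.** *From zero initial weights, the algorithm of Theorem 2 learns each $y_Z^*$ to squared error $\varepsilon$, using the output $\bar y$, from $O(L^5/\varepsilon^3)$ noiseless samples. For any fixed kernel $k$, a predictor in the span of $k(x^{(1)},\cdot),\dots,k(x^{(N)},\cdot)$ has squared error at least $\frac12(1-N2^{-L/2})$ on average over $Z$, where the $x^{(i)}$ are the training inputs.*

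*Proof.* Here $P_l=l$, $V_0\le L^2$, $K^2=2$ and $\sum_l|J_l^*|^2=1$, so Theorem 2 gives the first claim.

The second is the standard dimension argument (see [6]). Project onto the span of the functions $u_l\prod_{j\in Z}s_j$ with $l\le L/2$. The $2^{L/2}$ targets become orthogonal vectors of squared norm $1/2$. The predictors become elements of a space of dimension at most $N$ that does not depend on $Z$. By Bessel's inequality, that space captures a total squared norm of at most $N/2$. □

### D.3 Earlier guarantees

Table 1 lists the closest results known to us. The settings are not nested. In particular, the two-layer model of [1] has no shortcut and is not a special case of (1).

Table 1: Guarantees for related learning problems.

| Work | Targets | Training | Main restriction |
|---|---|---|---|
| Woo et al. [1] | linear maps | Forward Alignment | two layers, balanced start |
| Song et al. [7] | finite datasets | Feedback Alignment | two layers, kernel regime |
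| Hardt et al. [8] | linear dynamical systems | projected SGD | condition on the characteristic polynomial, or extra states |
| Qin et al. [9] | tensor trains | Riemannian gradient descent | start near the solution |
| [10, 11, 12] | hierarchical classes | gradient-based | one layer at a time |
| This paper | networks (1) | Forward Alignment, all layers at once | input-only gates, white shortcuts |

We know of no earlier guarantee from every initialization for end-to-end training on this class of deep nonlinear targets.

The proof has relatives in other fields. The parallel-model identifier of adaptive control [3, Chapter 4] weights its parameter error by the solution of a Lyapunov equation for the unknown plant. It observes the whole state of a linear time-invariant system. Lemma 4 applies this weighting to the backward pass, where the shortcuts take the place of state observations and the transitions may depend on the input. Lemma 4 also resembles the stability argument for temporal-difference learning [13]. Landau's output-error identifier [14] omits the recursive part of the gradient as well, but requires a positive-real condition on the target.

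In statistical terms, $u_l$ is an instrumental variable. Instruments underlie spectral methods for hidden Markov models and related systems [15, 16], and spectral methods also learn linear second-order recurrent networks [17]. These methods estimate and invert moment matrices under rank conditions. Our bounds depend on the conditioning of the shortcuts, but not on how well the output reveals the hidden state.

## E Memory use and pseudocode

The backward signal $J_l$ depends only on the weights and the input. Rule (3) therefore stores no hidden activation, although the input must remain readable. Apart from the input, the weights and their changes, Algorithm 1 uses a constant number of layer-sized vectors at any depth.

**Algorithm 1** One step of the rule in Theorem 2

```
 1: procedure PREDICTION                ▷ Compute the stopped output
 2:     J = 1,  ȳ = 0
 3:     for l = L+1 down to 2 do
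 4:         if |J| > ρ then break
 5:         J = J G_l W_l
 6:         ȳ = ȳ + J u_{l-1}
 7:     end for
 8: end procedure
 9: procedure WEIGHT CHANGE             ▷ Use u in place of h
10:     J = 1
11:     for l = L+1 down to 2 do
12:         if |J| > ρ then break
13:         ΔW_l = η (ŷ − ȳ) (J G_l)ᵀ u_{l-1}ᵀ
14:         J = J G_l W_l               ▷ Weights before this step
15:     end for
16: end procedure
```
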